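\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Ach}{\mathsf{Ach}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\score}{\mathsf{sc}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}

\title{A Two-Environment Markov Decision Process\\ with a Non-Borel Achievable Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multiple-environment Markov decision process (MEMDP), one strategy has to perform well under several transition functions. Raskin and Sankur observed that a Pareto-optimal vector of reachability probabilities need not be achievable. We determine how complicated achievability can be. We construct a finite MEMDP with two environments, rational probabilities and a reachability objective whose set of achievable vectors is analytic-complete, and hence not Borel. In the same MEMDP, achievability of a rational vector is $\Sigma^1_1$-complete, and some rational vector is achievable but not by any hyperarithmetical strategy. Both completeness results have matching upper bounds for all parity objectives, whereas for safety objectives the achievable set is always compact.
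\end{abstract}

\section{Introduction}
\emph{Markov decision processes (MDP)} describe systems in which the choices of a controller alternate with random events. When several objectives compete in a finite MDP, the possible trade-offs are well understood. For reachability and $\omega$-regular objectives, the vectors of probabilities that a strategy can guarantee form a polytope, and membership can be decided by linear programming~\cite{EKVY08}.

\paragraph{Multiple-Environment MDP}
Raskin and Sankur~\cite{RS14} introduced a model with a different kind of trade-off. A \emph{multiple-environment MDP (MEMDP)} has one objective but several transition functions, called environments. The controller sees the states and is not told which environment drives them. The \emph{quantitative problem} asks for a strategy that meets a given probability threshold in each environment.

For two environments, they proved that the almost-sure and limit-sure problems are solvable in polynomial time, that the quantitative problem is NP-hard, and that it can be solved up to any positive error. They also gave small examples in which a Pareto-optimal vector requires infinite memory, or can be approached but not reached. Their approximation algorithm thus describes the closure of the set of achievable vectors, but does not say which boundary points belong to the set. For the point $(1,1)$ this is decided in polynomial time. We ask whether the other boundary points admit any reasonable description, and show that they do not.

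\paragraph{Results}
We construct one finite MEMDP, with two environments, rational probabilities and a reachability objective, whose achievable set is not a Borel subset of the plane. More precisely, this set is analytic-complete, and its rational points form a $\Sigma^1_1$-complete set. One of its rational points is achieved by no hyperarithmetical strategy, so by no strategy that is computable, even with an oracle for the halting problem. The priors on the two environments for which a Bayes-optimal strategy exists also form a non-Borel set.

The difficulty does not lie in computing values. All the vectors we use are given by an explicit formula and are known to be Pareto-optimal. The only question is whether they are attained. In particular, for each fixed rational $0<\lambda<1$, deciding whether a two-environment MEMDP has a strategy that reaches the target with probability at least~$\lambda$ in both environments is $\Sigma^1_1$-complete, even if the value is promised to be~$\lambda$. So the polynomial-time algorithm of~\cite{RS14} for $\lambda=1$ extends to no other positive rational threshold. We complement these results with matching upper bounds for parity objectives, and show that safety objectives are much simpler.

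\paragraph{Related Work}
With arbitrarily many environments, the almost-sure and limit-sure problems are PSPACE-complete~\cite{VJJ23,SVJ24,CDRS25}. The approximation result of~\cite{RS14} was extended to that setting in~\cite{CDRS25} and made more efficient by Bordais and Raskin~\cite{BR26}. Reachability values can be approximated in the larger class of posterior-deterministic partially observable MDPs~\cite{FGKPV26}, though not in all partially observable MDPs~\cite{MHC03}. None of these algorithms decides whether a value strictly between $0$ and~$1$ is attained.

The closest lower bound in the literature that we know of is due to Suilen and P\'erez~\cite{SP26}. They prove that the exact threshold problem is $\Pi^0_1$-complete for discounted MDPs whose fixed unknown environment ranges over a polytope. With discounting, optimal strategies always exist, so the question studied here does not arise. Main and Randour~\cite{MR25} study the geometry of payoff sets in multi-objective MDPs, and give a sufficient condition for these sets to be closed.

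High undecidability is known for MDPs with nested branching-time objectives~\cite{BBFK06}, and non-Borel optimal reward functions are classical in dynamic programming over uncountable state and action spaces~\cite{BFO74}. Our model is finite, hides a single bit that never changes, and has a plain reachability objective.

The proofs borrow several ideas. Counters are stored as exponents of primes~\cite{Minsky67}, and a claimed computation is verified by random checks, in the spirit of~\cite{CL89}. Truthful reports are elicited by a quadratic scoring rule~\cite{Brier50}. Products of probabilities and strict convexity already drive the NP-hardness proof of~\cite{RS14}. Unbounded nondeterminism is a known source of $\Sigma^1_1$-hardness~\cite{AP86}, and Lemma~\ref{lem:separation} is a Liouville-type estimate. The main new ingredient is a gadget whose Pareto curve touches a parabola along a Cantor set. It runs a counter machine, and checks that machine by recursive calls to itself.

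\section{Definitions}
An \emph{MDP} is a tuple $(S,A,\delta)$ with finite sets $S$ of states and $A$ of actions. Each state~$s$ has a nonempty set of available actions, and $\delta(s,a)$ is a probability distribution on~$S$ for each of them. An \emph{end-component} is a set of states, with a nonempty set of available actions at each, that is closed and strongly connected under these actions.

\textit{Histories and Strategies}~
A \emph{history} is a finite alternating sequence of states and actions that starts and ends with a state. A \emph{strategy}~$\sigma$ maps each history to a distribution on the actions available at its last state. There is no restriction on memory or randomization.

\textit{Objectives}~
The \emph{reachability} objective $\Reach(T)$ requires a visit to $T\subseteq S$. A \emph{safety} objective requires that a given set of states is never left. A \emph{parity} objective assigns natural numbers to the states and requires that the least one seen infinitely often is even.

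\textit{Analytic Sets}~
A subset of a Polish space is \emph{analytic} if it is a projection of a Borel set. It is \emph{analytic-complete} if, moreover, every analytic subset of $\{0,1\}^\NN$ is its preimage under some continuous map. Such a set is not Borel. A set of integers is $\Sigma^1_1$ if it has the form $\{e\mid \exists z\subseteq\NN,\ \varphi(e,z)\}$ with $\varphi$ arithmetical, $\Pi^1_1$ if its complement is $\Sigma^1_1$, and \emph{hyperarithmetical} if it is both. Completeness for $\Sigma^1_1$ refers to computable many-one reductions. A $\Sigma^1_1$-complete set is not $\Pi^1_1$. We encode a strategy~$\sigma$ by the set of triples $(\rho,a,r)$ with $r$ rational and $\sigma(\rho)(a)>r$.

A \emph{tree} is a prefix-closed subset of $\NN^*$. It is \emph{ill-founded} if it has an infinite path. We use three classical facts.

\begin{lemma}[\cite{Kechris95,Rogers67,Moschovakis09}]
\label{lem:classical}
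\leavevmode
\begin{enumerate}
\item The set of ill-founded trees is analytic-complete.
\item There is a uniformly computable sequence of trees $(\Theta_e)_{e\in\NN}$ such that $\{e\mid\Theta_e\text{ is ill-founded}\}$ is $\Sigma^1_1$-complete.
\item (Kleene) If $\varphi$ is arithmetical, then the set of~$e$ such that $\varphi(e,z)$ holds for some hyperarithmetical~$z$ is $\Pi^1_1$.
\end{enumerate}
\end{lemma}

\section{Multiple-Environment MDP}
A \emph{MEMDP} with two environments is a tuple $M=(S,A,\delta_1,\delta_2)$ such that $M_1=(S,A,\delta_1)$ and $M_2=(S,A,\delta_2)$ are MDPs with the same available actions. As in~\cite{RS14}, the supports of $\delta_1$ and $\delta_2$ may differ. We fix an initial state and an objective~$\Phi$, and write $\pr_i^\sigma$ for the probability measure on runs that $\sigma$ induces in~$M_i$.

\begin{definition}
A strategy $\sigma$ \emph{achieves} $(\alpha_1,\alpha_2)$ if $\pr_i^\sigma[\Phi]\geq\alpha_i$ for $i=1,2$. The \emph{achievable set} $\Ach(M)$ consists of the vectors of $[0,1]^2$ that some strategy achieves. The \emph{quantitative problem} asks, given $M$ with rational probabilities and a rational vector~$\alpha$, whether $\alpha\in\Ach(M)$.
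\end{definition}

A vector is \emph{Pareto-optimal} if it is componentwise maximal in the closure of $\Ach(M)$. The \emph{value} of $M$ is $\sup_\sigma\min_i\pr_i^\sigma[\Phi]$. A strategy is \emph{Bayes-optimal} for the prior $\beta\in[0,1]$ if it maximizes $(1-\beta)\pr_1^\sigma[\Phi]+\beta\,\pr_2^\sigma[\Phi]$.

\smallskip
\textit{Results}~
We construct a two-environment MEMDP $M^*$ with rational probabilities and a reachability objective for which the following hold.

\smallskip
(A) The set $\Ach(M^*)$ is analytic-complete. The set of priors that have a Bayes-optimal strategy is not Borel (Theorem~\ref{thm:borel}).

(B) The set of rational points of $\Ach(M^*)$ is $\Sigma^1_1$-complete, and one of them is achieved by no hyperarithmetical strategy (Theorem~\ref{thm:sigma}).
\smallskip

Instead of fixing the MEMDP, one can fix the thresholds.

\smallskip
(C) For each rational $0<\lambda<1$, quantitative reachability with thresholds $(\lambda,\lambda)$ is $\Sigma^1_1$-complete. It is hard already on MEMDPs of value~$\lambda$ (Theorem~\ref{thm:lambda}).
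\smallskip

These lower bounds cannot be raised, and they fail for safety.

\smallskip
(D) For reachability and parity objectives, $\Ach(M)$ is always analytic and the quantitative problem is in $\Sigma^1_1$. For safety objectives, $\Ach(M)$ is compact and the problem is in $\Pi^0_1$ (Theorem~\ref{thm:upper}).

\paragraph{Overview}
Section~\ref{sec:scoring} introduces a notation for MEMDPs whose achievable set is bounded by a parabola. Section~\ref{sec:cantor} builds gadgets that touch this parabola along a Cantor set, and that can read the binary digits naming a point of this set. In Section~\ref{sec:reach} these digits serve as the oracle of a machine, and the point is achievable exactly when the machine has an infinite run. Section~\ref{sec:upper} proves the upper bounds, and does not depend on the constructions.

\section{Scoring Systems}
\label{sec:scoring}
Suppose that the two environments are given weights $1$ and~$t$. After a history, what the controller knows about the environment is summarized by the posterior odds~$L$, which we call the \emph{ratio}. It starts at~$t$, and each transition multiplies it by a constant. We specify MEMDPs directly through these constants.

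\begin{definition}
\label{def:system}
A \emph{scoring system} is a finite set of \emph{nodes}. Each node~$v$ has a \emph{scale} $g(v)>0$ and a finite nonempty set of \emph{moves}. A move has a \emph{reward} $h(L)=h_1+h_2L$ and a finite, possibly empty, list of \emph{branches} $(\theta,\mu,v')$, with \emph{weight} $\theta>0$, \emph{factor} $\mu>0$ and target node~$v'$. All numbers are rational. The \emph{probabilities} of a branch at~$v$ are
\[
 \pi_1=\frac{g(v')}{g(v)}\cdot\frac{\theta}{\mu^2},
 \qquad
 \pi_2=\frac{g(v')}{g(v)}\cdot\frac{\theta}{\mu}.
\]
The \emph{leaks} of a move are $\ell_i=1-\sum\pi_i$, where the sum ranges over its branches. We require $\ell_1,\ell_2\geq0$ for every move, and $\ell_1,\ell_2>0$ for every move with a nonzero reward.
\end{definition}

Rewards are zero unless stated otherwise. The scales only serve to keep the leaks nonnegative.

A scoring system and an initial node $v_0$ define a MEMDP as follows. It has absorbing states $\top$ and~$\bot$, an initial state attached to~$v_0$, and one state for each branch, attached to the target of that branch. The actions at a state attached to~$v$ are the moves of~$v$. In~$M_i$, a move leads to the state of each of its branches with probability~$\pi_i$, and to $\top$ and $\bot$ with respective probabilities
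\[
 \frac{\ell_i}{2}+\kappa\,\frac{g(v_0)}{g(v)}\,h_i
 \qquad\text{and}\qquad
 \frac{\ell_i}{2}-\kappa\,\frac{g(v_0)}{g(v)}\,h_i .
\]
Here $\kappa\in(0,1/8]$ is a rational small enough to make all these numbers nonnegative. The objective is $\Phi=\Reach(\{\top\})$. We write $\mathsf{End}=\Reach(\{\top,\bot\})$, and call $\sigma$ \emph{terminating} if $\pr_1^\sigma[\mathsf{End}]=\pr_2^\sigma[\mathsf{End}]=1$.

A \emph{path} is a history that avoids $\top$ and~$\bot$, that is, a sequence of moves and branches. For a path~$\rho$, let $\Lambda(\rho)$ be the product of its factors. Let $\omega_\sigma(\rho)$ be the product of its weights and of the probabilities that $\sigma$ gives to its moves. The path is \emph{compatible} with~$\sigma$ if $\omega_\sigma(\rho)>0$. The \emph{score} of $\sigma$ from $v_0$ at ratio $t>0$ is
\begin{equation}
\label{eq:score}
 \score_{v_0}(\sigma,t)=\sum_{\rho}\omega_\sigma(\rho)\sum_{m}\sigma(\rho)(m)\,
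 \frac{h^m(t\Lambda(\rho))}{(t\Lambda(\rho))^2},
\end{equation}
where $h^m$ is the reward of move~$m$.

\begin{lemma}
\label{lem:identity}
The series~\eqref{eq:score} converges absolutely, and
\[
 \pr_1^\sigma[\Phi]+t\,\pr_2^\sigma[\Phi]
 =\tfrac12\big(\pr_1^\sigma[\mathsf{End}]+t\,\pr_2^\sigma[\mathsf{End}]\big)
 +\kappa t^2\,\score_{v_0}(\sigma,t).
\]
\end{lemma}
\begin{proof}
The scales telescope along a path~$\rho$. If $\rho$ ends at~$v$, then
\[
 \pr_1^\sigma[\rho]=\frac{g(v)}{g(v_0)}\cdot\frac{\omega_\sigma(\rho)}{\Lambda(\rho)^2},
 \qquad
 \pr_2^\sigma[\rho]=\frac{g(v)}{g(v_0)}\cdot\frac{\omega_\sigma(\rho)}{\Lambda(\rho)}.
\]
So $t^2$ times the term of~\eqref{eq:score} indexed by $\rho$ and~$m$ equals
\[
 \sigma(\rho)(m)\,\frac{g(v_0)}{g(v)}\big(h_1^m\,\pr_1^\sigma[\rho]+t\,h_2^m\,\pr_2^\sigma[\rho]\big).
\]
Moves with a nonzero reward have positive leaks. The expected number of such moves is therefore finite in both environments, which gives absolute convergence. The identity follows by summing, over all $\rho$ and~$m$, the probability of entering $\top$ right after $\rho$ and~$m$.
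\end{proof}

We now introduce the parabola
\[
 \alpha(t)=\big(\tfrac12-\kappa t^2,\ \tfrac12+2\kappa t\big).
\]

\begin{lemma}
\label{lem:tangent}
Assume that $\score_{v_0}(\sigma,L)\leq1$ for all $\sigma$ and all $L>0$. Let $0<t\leq2$.
\begin{enumerate}
\item A strategy $\sigma$ achieves $\alpha(t)$ if, and only if, it is terminating and $\score_{v_0}(\sigma,t)=1$.
\item Assume also that terminating strategies have scores arbitrarily close to~$1$ at ratio~$t$. Then $\alpha(t)$ is Pareto-optimal, and a strategy is Bayes-optimal for the prior $t/(1+t)$ if, and only if, it achieves $\alpha(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:identity}, every $(z_1,z_2)$ in the closure of the achievable set satisfies
\begin{equation}
\label{eq:halfplane}
 z_1+Lz_2\leq\tfrac12(1+L)+\kappa L^2\qquad\text{for all }L>0.
\end{equation}
If equality holds at $L=t$, then the two sides have the same derivative in~$L$ there, which forces $(z_1,z_2)=\alpha(t)$. Conversely, $\alpha(t)$ gives equality at $L=t$. Hence $\sigma$ achieves $\alpha(t)$ exactly when its own vector of probabilities gives equality at $L=t$. The first item now follows from Lemma~\ref{lem:identity}.

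For the second item, take terminating strategies whose scores tend to~$1$. Any limit point of their vectors gives equality at $L=t$, so it is $\alpha(t)$. Thus $\alpha(t)$ lies in the closure, and is the unique maximizer of $z_1+tz_2$ on it.
\end{proof}

Call a node \emph{neutral} if each of its moves has reward zero and total weight at most~$1$. On neutral nodes we may read the weights as probabilities, with any missing weight stopping the play. We call this the \emph{weighted process}.

\begin{lemma}
\label{lem:average}
Let $W$ be a set of neutral nodes. Assume that all scores are at most~$1$ from every node outside~$W$ that is the target of a branch from~$W$. Then all scores from nodes of~$W$ are at most~$1$. A strategy has score~$1$ from a node of~$W$ at ratio~$L$ if, and only if,
\begin{enumerate}
\item the weighted process reaches a node outside $W$ with probability~$1$, and
\item for each compatible path $\rho$ that leaves $W$ for the first time at its last step, the strategy played after~$\rho$ has score~$1$ at ratio $L\Lambda(\rho)$.
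\end{enumerate}
\end{lemma}
\begin{proof}
Group the terms of~\eqref{eq:score} according to the paths $\rho$ of the second item. The score is the sum over these paths of $\omega_\sigma(\rho)$ times the score after~$\rho$. The sum of the $\omega_\sigma(\rho)$ is the probability in the first item.
\end{proof}

\begin{definition}
A node is a \emph{test} for $Z\subseteq(0,\infty)$ if all scores from it are at most~$1$, and some strategy has score~$1$ at ratio~$L$ exactly when $L\in Z$.
\end{definition}

For example, consider a node with a single move that has no branch and has reward $2sL-s^2$. It is a test for $\{s\}$, because
\begin{equation}
\label{eq:brier}
 \frac{2sL-s^2}{L^2}=1-\frac{(L-s)^2}{L^2}.
\end{equation}

\section{Tests for a Cantor Set}
\label{sec:cantor}
We now build a test for an uncountable set~$C$. The strategy will announce the digits of a point $s=1+\sum_jx_j/Q_j$ of~$C$ one at a time, and will receive the reward of~\eqref{eq:brier} in instalments:
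\begin{equation}
\label{eq:instalments}
 2sL-s^2=(2L-1)+\sum_j\frac{x_j}{Q_j}\,2(L-1)-\sum_{j,l}\frac{x_jx_l}{Q_jQ_l}.
\end{equation}
A counter machine remembers the digits and gives each instalment the right weight. Its counters are stored in the ratio. The strategy could lie about them, so every step is checked, and the check is a call to the test under construction. This circular scheme is sound because $C$ is well separated from the rescaled copies of~$C$ that lies produce.

\subsection{A Forking Counter Machine}
A machine has a finite set of locations and counters $c=(c_1,\dots,c_d)\in\NN^d$. A \emph{guard} is a satisfiable, possibly empty, conjunction of conditions $c_k=0$ and $c_k\geq1$. An \emph{update} is a vector of integers to be added to~$c$. Its entries are at least~$-1$, and entry~$k$ may be $-1$ only under a guard that contains $c_k\geq1$.

A \emph{forking machine} has three \emph{final} locations $q_+$, $q_-$ and~$q_\circ$. Every other location has at least one \emph{transition}, which consists of a guard and one or two \emph{successors}. A successor consists of an update, a location and a \emph{cost} in $\{1,2\}$.

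A \emph{computation} from a configuration $(q,c)$ is a possibly infinite rooted tree of configurations. At each non-final vertex one transition with a true guard is chosen, and all its successors become children. The leaves are the final vertices. The cost of a leaf is the sum of the costs on the way from the root.

\begin{lemma}
\label{lem:machine}
There are a computable function $f:\NN\to\NN$ with $f(0)\geq1$ and $f(j+1)>2f(j)$, and a forking machine $\calF$ with non-final locations $q_0,q_1$, with the following properties. Let $\gamma_0=(q_0,(0,\dots,0))$ and $F_0=0$. For $n\geq1$, let $\gamma_n=(q_1,(n,0,\dots,0))$ and $F_n=2f(n)$.
\begin{enumerate}
\item Each configuration reachable from some $\gamma_n$ either has a transition with a true guard, or is final and has all counters zero.
\item The computations from $\gamma_n$ correspond to the sequences $x\in\{0,1\}^\NN$, subject to $x_n=1$ when $n\geq1$. The computation for~$x$ has exactly the following leaves:
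\begin{itemize}
\item one in $q_+$ of cost $F_n+2f(j)$, for each $j$ with $x_j=1$;
\item one in $q_-$ of cost $F_n+2f(j)+2f(l)$, for each ordered pair $(j,l)$ with $x_j=x_l=1$;
\item one in $q_\circ$ of cost $F_n$, if $n\geq1$.
\end{itemize}
\end{enumerate}
\end{lemma}
\begin{proof}
The computation has an infinite trunk, which forks off one \emph{job} for each leaf. The location remembers whether $n\geq1$. If so, the job for $q_\circ$ is forked off in the first step.

The trunk works in stages $j=0,1,\dots$ At stage~$j$ it chooses~$x_j$, with $x_j=1$ imposed if $j=n\geq1$. These are the only nondeterministic choices. It appends $x_j$ to the binary expansion of a counter that stores the earlier bits. It then forks off a job for each required leaf whose largest index is~$j$. The \emph{arguments} of a job are the indices of its leaf, together with $n$ if $n\geq1$, each in its own counter. A job begins by emptying the other counters used by the trunk.

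Call all these steps \emph{preparatory}. Comparing $j$ with $n$ and restoring both takes $O(j+1)$ steps, however large $n$ is. The rest of stage~$j$ consists of polynomially many copying, doubling and halving operations on numbers at most $2^{j+1}$. So there is an integer $B\geq3$, independent of $n$ and~$x$, such that a job of stage~$j$ is prepared within $B^{j+1}$ steps from the root, and the job for $q_\circ$ within $B$ steps. We give each preparatory step cost~$1$, and let it increment an additional counter, the \emph{clock}.

A prepared job runs the following \emph{delay routine} on each of its arguments in turn. The routine uses two fresh counters. Its first step sets the first of them to~$B$, and it then proceeds in rounds. A round empties the first counter by unit decrements, adding $B$ to the second at each decrement unless the argument is zero. One more step detects that the first counter is empty. This step ends the routine if the argument is zero. Otherwise it decrements the argument and exchanges the roles of the two counters. On argument~$j$, the routine ends with its three counters empty after exactly
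\[
 f(j)=1+\sum_{l=0}^{j}\big(B^{l+1}+1\big)
\]
steps. We have $B^{j+1}\leq f(j)<B^{j+2}<f(j+1)-f(j)$. The last step of the last routine enters the final location of the job.

It remains to fix the costs of the delay steps. If the clock is positive, a delay step decrements it and has cost~$1$. Otherwise it has cost~$2$. Consider a job with $\tau$ preparatory steps, counted from the root, and $\tau'$ delay steps. By the choice of~$B$ we have $\tau\leq\tau'$. Hence the clock ends at zero, and the total cost is $\tau+\tau+2(\tau'-\tau)=2\tau'$. Since $\tau'$ is the sum of the values of~$f$ on the arguments, the costs are as stated.
\end{proof}

From now on, a configuration of $\calF$ is called \emph{reachable} if it is reachable from some~$\gamma_n$.

\subsection{The Cantor Set}
Section~\ref{sec:reach} uses a second machine~$\calO$. Neither machine depends on the constants that we choose now. We may assume that both have $d$ counters. Let $p_1=2,p_2,\dots,p_d$ be the first $d$ primes, and let $\code{u}=\prod_kp_k^{u_k}$ for $u\in\mathbb{Z}^d$. The integers $\code{c}$ with $c\in\NN^d$ are called \emph{codes}.

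Choose $P\geq2$ such that $1/P\leq\code{u}\leq P$ for every update~$u$ of either machine. Then choose a multiple~$R$ of $p_1\cdots p_d$ so large that, with $w=1/R$,
\[
 \eta:=2wP^6\leq2^{-31}.
\]
Let $Q_{-1}=1$, and $Q_j=R^{2f(j)+1}$ for $j\geq0$. Then $Q_{j+1}\geq Q_j^2$ for all $j\geq-1$. For $x\in\{0,1\}^\NN$, define
\[
 t_x=1+\sum_{j\geq0}\frac{x_j}{Q_j},\qquad
 C=\{t_x\mid x\in\{0,1\}^\NN\},\qquad
 C_n=\{t_x\mid x_n=1\}.
\]
The map $x\mapsto t_x$ is continuous and injective. The sets $C$ and $C_n$ are compact, and $1\in C\subseteq[1,5/4]$. We measure the distance to~$C$ by
\[
 \Delta(L)=\min\{1,\dist(L,C)\},\qquad D(L)=\Delta(L)^2/16 .
\]

\begin{lemma}
\label{lem:separation}
Let $a\neq b$ be codes.
\begin{enumerate}
\item For all $s,s'\in C$, we have $|sa/b-s'|\geq2^{-7}b^{-3}$.
\item For all $t\in[1/2,2]$, we have $D(t)+D(ta/b)\geq2^{-23}b^{-6}$.
\end{enumerate}
\end{lemma}
\begin{proof}
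The first item is clear if $a/b>2$, so assume $a/b\leq2$. Let $j\geq-1$ be least such that $Q_{j+1}\geq8bQ_j$. Then $Q_j\leq64b^2$. Indeed, either $j=-1$, or $Q_j<8bQ_{j-1}\leq8b\sqrt{Q_j}$.

Let $r$ and $r'$ be obtained from $s$ and $s'$ by dropping the terms of index greater than~$j$. We claim that $ar\neq br'$. Looking at the last nonzero term, we can write $r=u/R^m$ and $r'=u'/R^{m'}$ with $u\equiv u'\equiv1\pmod R$. All prime factors of $a$ and~$b$ divide~$R$, so $ar=br'$ would imply $u=u'$. Then $r/r'$ would be an integer power of~$R$ in $[4/5,5/4]$. This gives $r=r'$ and $a=b$, a contradiction.

Thus $ar-br'$ is a nonzero multiple of $1/Q_j$. Both $(s-r)a/b$ and $s'-r'$ lie in $[0,4/Q_{j+1}]$, so
\[
 |sa/b-s'|\geq\frac1{bQ_j}-\frac4{Q_{j+1}}\geq\frac1{2bQ_j}\geq2^{-7}b^{-3}.
\]

For the second item, we show that $5\Delta(t)+\Delta(ta/b)\geq2^{-7}b^{-3}$. If $a/b>5$, then $\Delta(ta/b)=1$. Otherwise, apply the first item to a point $s\in C$ nearest to~$t$, for which $|t-s|=\Delta(t)$. We conclude with the inequality $(5y+z)^2\leq32(y^2+z^2)$.
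\end{proof}

\subsection{The Tests}
\label{sec:tests}
Counter values~$c$ will be represented by the ratio $t/\code{c}$, where $t\in C$. An update~$u$ thus corresponds to the factor $1/\code{u}$. We use nodes $X$ and $K_J$, for $J\subseteq\{1,\dots,d\}$, of scale~$2$. We also use nodes $Y$ and $K'$, and one node for each location of~$\calF$, all of scale~$3$.

\smallskip
\textit{Checking guards}~
For each $k\in J$, the node $K_J$ has a move with the single branch $(1,p_k,K_J)$. It also has an \emph{exit} move with the single branch $(1,1,X)$.

For a guard~$G$, let $\code{G}$ be the set of codes of the counter values that satisfy it. The \emph{checking branch} for~$G$ with weight~$\theta$ is $(\theta,\min\code{G},K_J)$, where $J$ is the set of counters that $G$ does not require to be zero. If this branch is taken at ratio~$L$, then the ratios at which $X$ can next be entered are exactly the $aL$ with $a\in\code{G}$.

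\smallskip
\textit{Simulating $\calF$}~
Each transition of $\calF$ gives a move at its source location. A successor with update~$u$, location~$q'$ and cost~$\nu$ gives a branch $(w^\nu,1/\code{u},q')$. The move also has a checking branch for its guard, whose weight brings the total to~$1$. This weight is at least $1-2w\geq1/2$. The move is available whether or not the guard is true.

The following nodes have one move each. Here $G_1$ is the guard $c_1\geq1\wedge c_2=\dots=c_d=0$.
\[
\begin{array}{c|c|l}
\text{node}&\text{reward}&\text{branches}\\\hline
q_+&2w(L-1)&(1,1,X)\\
q_-&-w^2&(1,1,X)\\
q_\circ&2L-1&\text{none}\\
X&(2L-1)/2&(1/2,1,q_0)\\
Y&0&(1/2,1,q_1),\text{ checking branch for $G_1$ with weight }1/2
\end{array}
\]

\textit{Reading digits}~
For each $k\geq2$, the node $K'$ has a move with the single branch $(1,p_k,K')$. It also has an exit move with the single branch $(1,1,Y)$.

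\smallskip
The exit moves have leaks zero. For every other move, the probabilities of the branches sum to at most $\max\{5/6,\ 2/3+2wP^2\}<1$ in each environment. So Definition~\ref{def:system} is satisfied. Since no two exit moves are consecutive, every strategy is terminating from each of these nodes.

\smallskip
We first compute what is gained when guards are respected. Let $t\in[1/2,2]$, and put
\[
 \varepsilon_{q_+}(t)=\frac{2w(t-1)}{t^2},\qquad
 \varepsilon_{q_-}(t)=-\frac{w^2}{t^2},\qquad
 \varepsilon_{q_\circ}(t)=\frac{2t-1}{t^2}-1 .
\]
These numbers lie in $[-1,1]$. The \emph{yield} of a computation is the sum of $w^\nu\varepsilon_q(t)$ over its leaves, where $q$ is the location of the leaf and $\nu$ its cost. For a reachable configuration~$\gamma$, let $E_t(\gamma)$ be the supremum of the yields of the computations from~$\gamma$.

\begin{lemma}
\label{lem:yield}
Let $t\in[1/2,2]$. If $(q,c)$ is reachable and not final, then $|E_t(q,c)|\leq\eta\code{c}^{-6}$. The yield of the computation for~$x$ is
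\[
 \frac{(t-1)^2-(t-t_x)^2}{t^2}\ \text{ from }\gamma_0,
 \qquad
 -w^{F_n}\frac{(t-t_x)^2}{t^2}\ \text{ from }\gamma_n,\ n\geq1.
\]
\end{lemma}
\begin{proof}
Let $\psi(q,c)=\code{c}^{-6}$. At any non-final vertex, the sum of $w^\nu\psi$ over the children, where $\nu$ is the cost of the step, is at most $2wP^6=\eta$ times the value of $\psi$ at the vertex. At the leaves $\psi=1$. By induction on the depth, the sum of $w^{\text{cost}}$ over the leaves up to any given depth is at most $\psi$ at the root, and at most $\eta\psi$ if the root is not final. This proves the bound.

By Lemma~\ref{lem:machine} and $w^{2f(j)+1}=1/Q_j$, the leaves in $q_+$ and $q_-$ contribute
\[
 w^{F_n}\,\frac{2(t_x-1)(t-1)-(t_x-1)^2}{t^2}=w^{F_n}\,\frac{(t-1)^2-(t-t_x)^2}{t^2}.
\]
For $n\geq1$, the leaf in $q_\circ$ adds $-w^{F_n}(t-1)^2/t^2$.
\end{proof}

We now bound the scores of arbitrary strategies. Define $V^0_v(L)=0$ and
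\[
 V^{N+1}_v(L)=\max_{m\text{ move of }v}\Big(\frac{h^m(L)}{L^2}+\sum_{(\theta,\mu,v')\in m}\theta\,V^N_{v'}(\mu L)\Big).
\]
The terms of~\eqref{eq:score} whose paths have fewer than $N$ moves sum to at most $V^N_{v_0}(t)$. So an upper bound on $V^N_v(L)$ that does not depend on~$N$ also bounds all scores from~$v$ at ratio~$L$. The next lemma resolves the circularity of the construction.

\begin{lemma}
\label{lem:invariant}
The following hold for all $N\geq0$ and $L>0$.
\begin{enumerate}
\item[(i)] $V^N_X(L)\leq1-D(L)$.
\item[(ii)] $V^N_{K_J}(L)\leq1-\inf_aD(aL)$, where $a$ ranges over the positive integers whose prime factors are among the $p_k$, $k\in J$.
\item[(iii)] $V^N_q(L)\leq1+\min\{1,L\}^6$ for every location~$q$ of~$\calF$. If $q$ is not final, then $V^N_q(L)\leq1+\eta\min\{1,L\}^6$.
\item[(iv)] $V^N_q(t/\code{c})\leq1+E_t(q,c)+D(t)/2$ for every reachable $(q,c)$ and every $t\in[1/2,2]$.
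\end{enumerate}
\end{lemma}
\begin{proof}
We prove the four statements together by induction on~$N$. All right-hand sides are nonnegative, which settles $N=0$. Assume the statements for~$N$.

\textbf{(ii)} Use (ii) for the looping moves, and (i) for the exit move.

\textbf{(iii)} For final locations, use $V^N_X\leq1$ and $(2L-1)/L^2\leq1$, and note that $2w(L-1)/L^2$ is at most~$1$, and at most~$0$ when $L\leq1$. Now consider the move of a transition with guard~$G$. Its branches to locations have total weight at most~$2w$, and their factors satisfy $\min\{1,\mu L\}\leq P\min\{1,L\}$. Its checking branch has weight at least~$1/2$. By (ii) and (iii), this move gives at most
\begin{equation}
\label{eq:anymove}
 1+\eta\min\{1,L\}^6-\tfrac12\inf_{a\in\code{G}}D(aL).
\end{equation}

\textbf{(iv)} If $q$ is final, then $c=0$ and $V^{N+1}_q(t)\leq1+\varepsilon_q(t)=1+E_t(q,c)$. Otherwise let $b=\code{c}$, and consider the move of a transition with guard~$G$.

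If $c$ satisfies~$G$, then the successors are reachable. Apply (iv) to them, and bound the value after the checking branch by~$1$. The weighted sum of $E_t$ over the successors is at most $E_t(q,c)$, so the move gives at most $1+E_t(q,c)+D(t)/2$.

If $c$ does not satisfy~$G$, then every $a\in\code{G}$ differs from~$b$. We apply~\eqref{eq:anymove} with $L=t/b\leq2/b$, and then Lemma~\ref{lem:separation}. The move gives at most
\[
 1+64\eta b^{-6}-2^{-24}b^{-6}+D(t)/2\ \leq\ 1-\eta b^{-6}+D(t)/2,
\]
since $65\eta\leq2^{-24}$. By Lemma~\ref{lem:yield}, $-\eta b^{-6}\leq E_t(q,c)$.

\textbf{(i)} If $L\notin[1/2,2]$, then $(2L-1)/L^2\leq3/4$. By (iii),
\[
 V^{N+1}_X(L)\leq\tfrac38+\tfrac12(1+\eta)\leq\tfrac{15}{16}\leq1-D(L).
\]
If $L=t\in[1/2,2]$, then $E_t(\gamma_0)=((t-1)^2-\Delta(t)^2)/t^2$ by Lemma~\ref{lem:yield}. By (iv),
\begin{align*}
 V^{N+1}_X(t)&\leq\frac{2t-1}{2t^2}+\frac12\Big(1+E_t(\gamma_0)+\frac{D(t)}2\Big)\\
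 &=1-\frac{\Delta(t)^2}{2t^2}+\frac{D(t)}4\ \leq\ 1-2D(t)+\frac{D(t)}4 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}
\label{lem:tests}
The node $X$ is a test for~$C$, and $Y$ is a test for $\bigcup_{n\geq1}2^{-n}C_n$.
\end{lemma}
\begin{proof}
\textbf{(Upper bounds)}
By Lemma~\ref{lem:invariant}(i), scores from $X$ are at most~$1$, and less than~$1$ at ratios outside~$C$.

For $Y$ at ratio~$L$, let $D^*=\inf_{n\geq1}D(2^nL)$. If $D^*\geq2\eta$, then (ii) and (iii) bound the score by $\frac12(1-2\eta)+\frac12(1+\eta)<1$. Suppose that $D^*<2\eta$. Since $D(2^nL)=1/16$ for all large~$n$, the infimum is attained at some $t=2^nL$. We have $\Delta(t)^2<32\eta$, so $t\in[1/2,2]$. By (ii), (iv) and Lemma~\ref{lem:yield}, the score is at most
\[
 \frac{1-D(t)}2+\frac{1+E_t(\gamma_n)+D(t)/2}2
 \ \leq\ 1-w^{F_n}\frac{\dist(t,C_n)^2}{2t^2}.
\]
This is at most~$1$, and less than $1$ unless $t\in C_n$.

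\textbf{(Attainment)}
Let $t=t_x$. From $X$ at ratio~$t$, follow the computation for~$x$ from~$\gamma_0$. All guards are true, so after each checking branch the strategy can return to $X$ at ratio exactly~$t$. It also returns at ratio~$t$ from each leaf, since the counters are zero there. On each return, it starts afresh.

The vertices at depth~$N$ of the computation have total weight at most $(2w)^N$, which tends to zero. So the checking branches and the leaves together have weight~$1$. By Lemma~\ref{lem:yield}, the score~$z$ of this strategy satisfies
\[
 z=\frac{2t-1}{2t^2}+\frac12\Big(z+\frac{(t-1)^2}{t^2}\Big)=\frac{1+z}{2}.
\]
It is finite by Lemma~\ref{lem:identity}, so $z=1$.

Now let $n\geq1$ and $x_n=1$. From $Y$ at ratio $t/2^n$, follow the computation for~$x$ from~$\gamma_n$. After each checking branch, including that of~$Y$, and after each leaf in $q_+$ or~$q_-$, enter $X$ at ratio~$t$ and use the strategy above. The yield is zero, so the score is~$1$ after both branches of~$Y$.
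\end{proof}

We summarize the section in the form in which it will be used.

\begin{corollary}
\label{cor:checks}
All scores from the nodes $K_J$ and $K'$ are at most~$1$. Let $L=t_x/\code{c}$ with $c\in\NN^d$.
\begin{enumerate}
\item After a checking branch for~$G$ taken at ratio~$L$, score~$1$ is attainable if, and only if, $c$ satisfies~$G$.
\item From $K'$ at ratio~$L$, score~$1$ is attainable if, and only if, $c_1\geq1$ and $x_{c_1}=1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:average} to $W=\{K_J\}$ and to $W=\{K'\}$, using Lemma~\ref{lem:tests}. In the first case, score~$1$ is attainable exactly when $aL\in C$ for some $a\in\code{G}$. By Lemma~\ref{lem:separation}, $aL\in C$ is equivalent to $a=\code{c}$. In the second case, score~$1$ is attainable exactly when $2^naL\in C_n$ for some odd code~$a$ and some $n\geq1$. By the same lemma, this is equivalent to $2^na=\code{c}$ and $t_x\in C_n$, and then $n=c_1$.
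\end{proof}

\section{Quantitative Reachability}
\label{sec:reach}
\subsection{The Construction}
So far, every strategy terminates. We now add end-components of~$M_1$ that are transient in~$M_2$, as in the limit-sure analysis of~\cite{RS14}. In such a component the strategy may wait as long as it wishes without losing any score. It may not wait forever, since it would then miss the target in~$M_1$. This lets it choose an arbitrary integer.

An \emph{oracle machine} reads a sequence $x\in\{0,1\}^\NN$, and has \emph{ordinary} and \emph{guessing} locations. A transition from an ordinary location has a single successor location. It carries either a guard and an update, or a \emph{query}. A query leaves the counters unchanged, and can be taken only if $c_1\geq1$ and $x_{c_1}=1$. A guessing location replaces $c_1$ by an arbitrary positive integer and passes to a fixed ordinary location. Runs start with all counters zero.

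Fix a computable injection $\#$ from $\NN^*$ to the positive integers. Let $U$ be the set of $x\in\{0,1\}^\NN$ that satisfy at least one of the following conditions:
\begin{itemize}
\item there is $y\in\NN^\NN$ such that $x_{2\#(z)}=1$ for every nonempty finite prefix~$z$ of~$y$;
\item there is $e$ such that $x_{2e+1}=1$ and $\Theta_e$ is ill-founded.
\end{itemize}

Counter machines compute all computable functions~\cite{Minsky67}. So there is an oracle machine~$\calO$ that has an infinite run on~$x$ exactly when $x\in U$. It chooses one of the two conditions. For the first, it repeatedly extends a stored sequence~$z$ by a guessed entry and queries position $2\#(z)$. For the second, it guesses~$e$ and queries position $2e+1$. It then repeatedly extends~$z$ by a guessed entry, and blocks if $z\notin\Theta_e$.

We arrange that guessing locations are always entered with $c_1=1$. By adding a dummy guess, we also arrange that the initial location is ordinary and has a single transition, which has the empty guard and leads to a guessing location.

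We extend the scoring system of Section~\ref{sec:tests} by one node of scale~$4$ for each location of~$\calO$. Let $W$ be the set of these nodes. Their moves are as follows.
\begin{itemize}
\item Every node of $W$ has a move \textsf{stop} with no branch.
\item A transition to $q'$ with guard~$G$ and update~$u$ gives a move with the branch $(w,1/\code{u},q')$ and the checking branch for~$G$ with weight $1-w$.
\item A query leading to $q'$ gives a move with the branches $(w,1,q')$ and $(1-w,1,K')$.
\item A guessing location~$q$ with successor~$q'$ has three further moves. The move \textsf{commit} has the single branch $(1,1,q')$. The move \textsf{quit} has only the checking branch for $c_1=0$, with weight~$1$. The move \textsf{walk} has the two branches below.
\end{itemize}
\[
\begin{array}{c|c|c|c}
\text{branch of \textsf{walk}}&\text{effect on }c_1&\pi_1&\pi_2\\\hline
(1/5,\ 1/2,\ q)&+1&4/5&2/5\\
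(4/5,\ 2,\ q)&-1&1/5&2/5
\end{array}
\]
Thus \textsf{walk} has leak $0$ in~$M_1$ and $1/5$ in~$M_2$. The counter drifts upwards in~$M_1$, but downwards in the weighted process. The move \textsf{commit} has leaks zero. For the other new moves, the probabilities of the branches sum to at most $3/4+wP^2<1$.

Let $M^*$ be the MEMDP of this scoring system, with the initial location of~$\calO$ as~$v_0$. Its probabilities are rational. The nodes of~$W$ are neutral, so by Lemma~\ref{lem:average} and Corollary~\ref{cor:checks} all scores from $v_0$ are at most~$1$. Hence Lemma~\ref{lem:tangent} applies.

\begin{lemma}
\label{lem:pareto}
For every $x\in\{0,1\}^\NN$, the vector $\alpha(t_x)$ is Pareto-optimal in~$M^*$. A strategy achieves it if, and only if, it is Bayes-optimal for the prior $t_x/(1+t_x)$.
\end{lemma}
\begin{proof}
Take the first transition of~$\calO$, and then play \textsf{walk}. Play \textsf{quit} as soon as $c_1=0$, and \textsf{stop} if this has not happened after $N$ steps. After a checking branch, play a strategy of score~$1$, which exists by Corollary~\ref{cor:checks}. This strategy is terminating. In the weighted process the counter decreases with probability~$4/5$, so it hits zero almost surely. The score at ratio $t_x$ therefore tends to~$1$ as $N$ grows. We conclude by Lemma~\ref{lem:tangent}.
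\end{proof}

\begin{lemma}
\label{lem:main}
For every $x\in\{0,1\}^\NN$, we have $\alpha(t_x)\in\Ach(M^*)$ if, and only if, $x\in U$.
\end{lemma}
\begin{proof}
Let $t=t_x$. By Lemma~\ref{lem:tangent}, we must show that a terminating strategy of score~$1$ at ratio~$t$ exists exactly when $\calO$ has an infinite run on~$x$.

\textbf{(From a run to a strategy)}
Fix an infinite run. As long as the play is in~$W$, the strategy follows this run. When the run guesses $n\geq1$, the strategy plays \textsf{walk} until $c_1\in\{0,n\}$. It then plays \textsf{quit} if $c_1=0$, and \textsf{commit} if $c_1=n$. When the play leaves~$W$ by a branch, the guard or query being checked is true. The strategy then switches to one of score~$1$, given by Corollary~\ref{cor:checks}.

Consider $M_1$, $M_2$ and the weighted process. In all three, each sequence of \textsf{walk} moves is almost surely finite, since the counter is confined to a bounded interval. Each ordinary transition keeps the play in~$W$ with probability at most $wP^2<1$, and the run has infinitely many of them. So in all three the play leaves~$W$ almost surely. Hence the strategy is terminating. It never plays \textsf{stop}, so its score is~$1$ by Lemma~\ref{lem:average}.

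\textbf{(From a strategy to a run)}
Let $\sigma$ be terminating with score~$1$. By Lemma~\ref{lem:average}, after a compatible path in~$W$ it never plays \textsf{stop}, and it has score~$1$ after each compatible branch that leaves~$W$.

We build a run of~$\calO$ step by step. If the run built so far ends in $(q,c)$, we maintain a compatible path~$\rho$ that ends at~$q$ with $\Lambda(\rho)=1/\code{c}$. At the start, $\rho$ has no move.

Suppose that $q$ is ordinary. Pick a move that $\sigma$ plays with positive probability after~$\rho$. It comes from a transition, and it has a branch that leaves~$W$. By Corollary~\ref{cor:checks}, the guard or query of this transition is true. We extend the run by this transition, and $\rho$ by the other branch of the move.

Suppose that $q$ is a guessing location, so $c_1=1$. We have $\pr_1^\sigma[\rho]>0$, and we condition on~$\rho$ in~$M_1$. While \textsf{walk} is played, the counter increases with probability~$4/5$ and decreases with probability~$1/5$. It therefore hits zero with probability at most~$1/4$. The move \textsf{walk} has no leak in~$M_1$ and $\sigma$ is terminating, so another move is played almost surely. Hence some compatible extension of~$\rho$ by \textsf{walk} moves keeps $c_1$ positive, and is followed by another move with positive probability. This move is not \textsf{stop}. By Corollary~\ref{cor:checks} it is not \textsf{quit}, because $c_1\geq1$. So it is \textsf{commit}. We extend the run by guessing the current value of~$c_1$, and extend $\rho$ accordingly.

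The construction never blocks, so it produces an infinite run.
\end{proof}

\subsection{Hardness}
We can now derive the lower bounds. The matching upper bounds in the next three statements come from Theorem~\ref{thm:upper}.

\begin{theorem}
\label{thm:borel}
The achievable set of the two-environment reachability MEMDP~$M^*$ is analytic-complete, and so it is not Borel. The set of priors for which $M^*$ has a Bayes-optimal strategy is not Borel either.
\end{theorem}
\begin{proof}
Map a tree $\Theta$ to the indicator sequence of $\{2\#(z)\mid z\in\Theta\}$. This map is continuous, and the image of~$\Theta$ lies in~$U$ exactly when $\Theta$ is ill-founded. By Lemma~\ref{lem:classical}, every analytic subset of $\{0,1\}^\NN$ is thus a continuous preimage of~$U$.

By Lemma~\ref{lem:main}, $U$ is the preimage of $\Ach(M^*)$ under the continuous map $x\mapsto\alpha(t_x)$. By Lemma~\ref{lem:pareto}, it is also the preimage of the set of priors under the continuous map $x\mapsto t_x/(1+t_x)$.
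\end{proof}

\begin{theorem}
\label{thm:sigma}
Deciding whether a rational vector belongs to $\Ach(M^*)$ is $\Sigma^1_1$-complete, and is hard already for Pareto-optimal vectors. Some rational vector of $\Ach(M^*)$ is achieved by no hyperarithmetical strategy.
\end{theorem}
\begin{proof}
For $e\in\NN$, let $x$ be the indicator sequence of $\{2e+1\}$. Then
\[
 \alpha^e:=\alpha(t_x)=\alpha(1+1/Q_{2e+1})
\]
is rational and computable from~$e$. It is Pareto-optimal by Lemma~\ref{lem:pareto}. By Lemma~\ref{lem:main}, it is achievable exactly when $\Theta_e$ is ill-founded. Hardness follows from Lemma~\ref{lem:classical}.

The relation ``$z$ encodes a strategy that achieves $\alpha^e$'' is arithmetical, as shown in the proof of Theorem~\ref{thm:upper}. Suppose that each achievable $\alpha^e$ were achieved by a hyperarithmetical strategy. By the third item of Lemma~\ref{lem:classical}, the $\Sigma^1_1$-complete set $\{e\mid\alpha^e\in\Ach(M^*)\}$ would then be $\Pi^1_1$, which is impossible.
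\end{proof}

\begin{theorem}
\label{thm:lambda}
Fix a rational $0<\lambda<1$. Quantitative reachability with thresholds $(\lambda,\lambda)$ is $\Sigma^1_1$-complete for two-environment MEMDPs. It is hard already on MEMDPs of value exactly~$\lambda$.
\end{theorem}
\begin{proof}
Let $\xi=\min\{\lambda,1-\lambda\}$. Given~$e$, add to $M^*$ a new initial state with one action. In environment~$i$, this action leads to the old initial state with probability~$\xi$, to $\top$ with probability $\lambda-\xi\alpha^e_i$, and to $\bot$ otherwise. A strategy with probabilities $(z_1,z_2)$ in~$M^*$ now has probabilities $\lambda+\xi(z_i-\alpha^e_i)$. So $(\lambda,\lambda)$ is achievable exactly when $\alpha^e\in\Ach(M^*)$. The value is~$\lambda$ because $\alpha^e$ is Pareto-optimal.
\end{proof}

\begin{remark}
A MEMDP with a prior is a finite partially observable MDP. By Lemma~\ref{lem:pareto} and the proof of Theorem~\ref{thm:sigma}, the existence of an optimal reachability strategy is therefore $\Sigma^1_1$-hard for one fixed partially observable MDP, with a rational initial belief on two states as the only input.
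\end{remark}

\section{Safety and Parity Objectives}
\label{sec:upper}
We finally show that parity objectives are no worse than reachability, and that safety objectives are strictly simpler.

\begin{theorem}
\label{thm:upper}
For reachability and parity objectives, $\Ach(M)$ is analytic for every MEMDP~$M$, and the quantitative problem is in $\Sigma^1_1$. For safety objectives, $\Ach(M)$ is compact, and the quantitative problem is in $\Pi^0_1$.
\end{theorem}
\begin{proof}
The strategies form a countable product of simplices, which is a compact Polish space. The probability of an event determined by finitely many steps is a polynomial in finitely many coordinates of the strategy.

A reachability probability is a limit of such polynomials. The probability of visiting a set infinitely often is $\lim_m\lim_n$ of the probability of visiting it between steps $m$ and~$n$. The probability that the least priority seen infinitely often is~$k$ is a difference of two probabilities of the latter kind. Hence the relation ``$\sigma$ achieves $\alpha$'' is Borel. For rational data, it is arithmetical in $M$, $\alpha$ and the encoding of~$\sigma$. Being the encoding of a strategy is arithmetical as well. Quantifying over~$\sigma$ gives the first statement.

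For safety, let $Z_n$ be the set of pairs $(\sigma,\alpha)$ with $\alpha\in[0,1]^2$ such that, in each~$M_i$, the first $n$ steps are safe with probability at least~$\alpha_i$. These sets are compact and decreasing. The set $\Ach(M)$ is the projection of their intersection, so it is compact. By compactness again, $\alpha$ is achievable exactly when, for every~$n$, some $\sigma$ satisfies $(\sigma,\alpha)\in Z_n$. For each~$n$ this is a sentence of the first-order theory of the reals, which is decidable.
\end{proof}

In particular, there is no computable reduction from quantitative reachability to quantitative safety in MEMDPs.

\begin{remark}
In $M^*_2$, the only moves without a leak are \textsf{commit} and the exit moves, and they form no cycle. So $\top$ and $\bot$ are the only end-components of~$M^*_2$, and $M^*$ has only trivial double end-components in the sense of~\cite{RS14}. One cannot require the same of both environments. Suppose that the targets are absorbing, and that each end-component of $M_1$ or~$M_2$ is a state absorbing in both. Then such a state is reached almost surely under every strategy, and reachability agrees almost surely with a safety objective. By Theorem~\ref{thm:upper}, the achievable set is then compact.
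\end{remark}

\end{document}
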